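# Adapting to an Unknown Corruption Level by Detecting Corrupted Users

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit learner that does not know the corruption level $C$ can be forced into linear regret by a budget no larger than its own uncorrupted regret. The same barrier has been taken to apply when a learner serves many users and also detects the corrupted ones. We ask whether the users who are caught can tell the learner how robust it must be. They can, provided that budget cannot be moved freely between users.

Suppose each of $u$ users has an arbitrary, unknown allowance $C_i$, and $C=\sum_iC_i$. All users may be corrupted, collude, and see the recommended arm. We give an efficient algorithm with regret $\tilde O(d\sqrt{uT}+\sqrt{dCT}+(T/u)^{3/4}\sqrt C)$ in dimension $d$, simultaneously for all $C$. For $T\le d^2u^3$, this is the optimal rate for known $C$. The corruption term is tight up to logarithms for every profile of allowances. For users in $m$ clusters, we keep the uncorrupted regret $\tilde O(d\sqrt{mT})$ and raise the tolerable corruption from $\sqrt{mT}$ to $u\sqrt{mT}$, again optimally up to logarithms.

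## 1 Introduction

Recommender systems serve many users in one stream, and some of these users falsify their feedback. Wang, Xie, Yu, Li and Lui [1] formalized this as the LOCUD problem, in which an agent must keep its regret low and also name the corrupted users. Their learner RCLUB-WCU and their detector OCCUD both take the corruption level $C$ as input. When $C$ is unknown, they substitute $\sqrt T$ and accept linear regret beyond that level, citing a single-user lower bound [2]. The learner never uses the detector's output.

We ask: **can detection replace knowledge of the corruption level?**

The standard lower bound [2, 3] suggests that it cannot. The adversary makes a good arm look bad and pays only when that arm is explored, so a learner with small uncorrupted regret never exhausts its budget. In a population, however, this attack needs the budget to be available to *whichever user the agent happens to explore*. If each account has its own limit, the agent can explore a few random users very deeply. An attack on many users then runs into one of these checks and is exposed.

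Three difficulties stand in the way of an algorithm. The adversary sees who is being checked. It can wait and then attack everyone at once, so a check that concludes slowly is useless. Finally, a few users with huge allowances should not force caution on everyone. We address these with two procedures.

**SPOT.** This learner keeps a corruption tolerance common to all users. At random times it restarts a single user with a larger tolerance, drawn from a heavy-tailed law. It doubles the common tolerance once enough users have been caught to justify the cost.

**RGD (reward-gap detection).** This detector flags a user whose rewards *improve* too much after a restart. Such a gain proves that the previous learner was misled.

Our contributions are as follows.

- We determine the cost of an unknown profile of allowances, up to logarithms, for every uncorrupted-regret target $\Gamma\ge d\sqrt{uT}$ (Theorems 4 and 6). When $T\le d^2u^3$, knowing the profile gives no advantage.
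- We show that information must pass between users, even if their preferences are unrelated. Algorithms that treat users in isolation still face the old barrier (Theorem 6).
- For clustered users whose budget is split into $p$ separate purses, the tolerable level is $\tilde\Theta(p\sqrt{mT})$ (Corollary 7). The case $p=1$ is the fully transferable budget of [1].
- With high probability RGD never accuses a normal user. It needs no knowledge of $C$, no cluster structure and no burn-in (Theorem 8).

## 2 Related Work

**Corruption chosen after the action.** For known $C$, CW-OFUL [2] attains regret $\tilde O(d\sqrt T+dC)$. Di and Gu [4] recently extended this rate to adversarial rewards. For unknown $C$, the available bounds contain $C^2$ or $C\sqrt T$ [3, 5], or hold only below a preset threshold [2]. The lower bounds of [2, 3] explain why. We use CW-OFUL as a subroutine, and our lower bounds adapt the masking attack of those two papers. The new part is the upper bound.

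For sufficiently diverse arms, greedy play needs no knowledge of $C$ [3], at a cost inverse to a diversity constant. The analogous constant in [1] can be exponentially small in the number of arms [6]. Our corruption terms involve no such constant.

**Corruption chosen before the action.** Here adaptation is possible for one user. Lykouris et al. [7] run more robust learners with geometrically decreasing probabilities, and Wei et al. [8] test such learners by comparing their rewards. We borrow both ideas, together with randomly timed restarts [9]. In [7, 8], a rarely used learner sees little corruption because the adversary moves first. That protection is absent in our setting.

**Many users.** Kwon et al. [10] and Mitra et al. [11] tolerate unbounded corruption when an honest majority shares one model. We need neither an honest majority nor a shared model. Gaining from the joint treatment of unrelated problems is in the spirit of Robbins's compound decision theory [12]. We know of no earlier work that uses detection across users to adapt to an unknown corruption level.

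## 3 Problem Setup

There are $u$ users with unknown vectors $\theta_i\in\mathbb R^d$, where $\|\theta_i\|_2\le1$ and $d\ge2$. At round $t\in[T]$, a user $i_t$ arrives with a finite set $\mathcal A_t$ of vectors in the unit ball. The agent picks $x_t\in\mathcal A_t$ and observes
$$r_t=x_t^\top\theta_{i_t}+\eta_t+c_t ,$$
where $\eta_t$ is conditionally 1-sub-Gaussian. One adversary chooses all the $c_t$. It knows the instance and everything that has happened, including $x_t$, $\eta_t$ and all coins tossed so far. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal A_t}(x-x_t)^\top\theta_{i_t}\in[0,2].$$
As in [1], it includes the rounds of corrupted users.

**Assumption 1 (Uniform arrivals).** Each $i_t$ is uniform on $[u]$ and independent of the past.

**Assumption 2 (Stationary arm sets).** Given $i_t=i$, the set $\mathcal A_t$ is drawn from a fixed unknown law $\mathcal D_i$, independently of the past.

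**Assumption 3 (Personal allowances).** There are unknown numbers $C_i\in[0,\infty]$, fixed before play, such that $\sum_{t:i_t=i}|c_t|\le C_i$ for every $i$.

Assumptions 1 and 2 hold in [1]. Assumption 3 refines its single budget, with $C=\sum_iC_i$ and $C_i=0$ for normal users. For $u=1$ it is the usual corruption model.

**Notation.** Let $n=T/u$, $\iota=8\ln(2T)$ and $D=24d\iota^{3/2}$. We assume $n\ge8\iota$; otherwise $R(T)\le16u\iota$ trivially. The symbol $\tilde O$ hides powers of $\iota$.

The agent chooses a target $\Gamma\ge1$ for its uncorrupted regret. Define
$$\tau=\max\Big\{\sqrt n,\frac{\Gamma}{ud}\Big\},\qquad \Lambda=ud+\frac{dT}{\Gamma}.$$
Sort the allowances as $C_{(1)}\ge\dots\ge C_{(u)}$. The *cost of the profile* is
$$\Psi=\max_{k:\,C_{(k)}>\tau}\min\{nk,\ \Lambda C_{(k)}\},$$
with $\Psi=0$ if no allowance exceeds $\tau$. Since $kC_{(k)}\le C$,
$$\Psi\le\sqrt{n\Lambda C}.\tag{1}$$

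## 4 Algorithms

### 4.1 SPOT

**Base learner.** Write CW($b$) for CW-OFUL [2] with tolerance $b$. In its $l$-th round it maximizes $x^\top\hat\theta_{l-1}+\beta\|x\|_{M_{l-1}^{-1}}$, where $\beta=3\sqrt{d\iota}$ and
$$M_l=I+\sum_{l'\le l}w_{l'}x_{l'}x_{l'}^\top,\qquad \hat\theta_l=M_l^{-1}\sum_{l'\le l}w_{l'}r_{l'}x_{l'},\qquad w_l=\min\Big\{1,\frac{\sqrt d}{b\,\|x_l\|_{M_{l-1}^{-1}}}\Big\}.$$

**Stages.** Stage $s=0,1,\dots$ has a common tolerance $a_s=2^s\tau$, a checking rate $\nu_s$ and a quota $q_s$:
$$\nu_0=\frac{\Gamma}{ud\tau},\quad q_0=1,\qquad\text{and}\qquad \nu_s=1,\quad q_s=\Big\lceil \frac{uda_s}{n}\Big\rceil\quad(s\ge1).$$
The quota balances two costs. Doubling the common tolerance costs about $uda_s$, while giving up on one user costs about $n$.

**Default algorithm.** In stage 0, unchecked users are served by an arbitrary multi-user algorithm $\mathcal B$, for example a clustering algorithm.

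> **Algorithm 1: SPOT($\Gamma,\mathcal B$)**
>
> At the start of stage $s$, clear all flags and set each level $\ell_i=0$. If $s\ge1$, give each user a fresh CW($a_s$). In round $t$, with $i=i_t$:
>
> 1. Draw $j_t\in\{0,\dots,\lceil\log_2T\rceil\}$ with $\mathbb P(j_t=j)=\nu_s2^{-j}/(8n)$ for $j\ge1$.
> 2. If $j_t>\ell_i$, *promote* $i$: set $\ell_i=j_t$ and give $i$ a fresh CW($2^{\ell_i}a_s$).
> 3. Serve $i$ with $\mathcal B$ if $s=\ell_i=0$, and with its own learner otherwise.
> 4. Run Algorithm 2.
> 5. If $q_s$ distinct users have been flagged in this stage, start stage $s+1$.

### 4.2 RGD

A *window* is a set of consecutive visits of one user. For a window $I$, let $r(I)=\sum_{t\in I}r_t$ and $\Delta(I)=\sum_{t\in I}\Delta_t$.

> **Algorithm 2: RGD (for $i=i_t$, when $\ell_i\ge1$)**
>
> 1. Let $I'$ be the visits of $i$ from its latest promotion through round $t$. Let $I$ be its $|I'|$ visits just before that promotion.
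> 2. If $I$ exists within the current stage and $r(I')-r(I)>D\,2^{\ell_i}a_s$, flag $i$.
> 3. If $i$ is flagged and $s\ge1$, report $i$ as corrupted.

A flag in stage 0 is only an alarm, because $\mathcal B$ may have been misled by other users. With prefix sums, RGD takes constant time per round.

## 5 Theoretical Analysis

All proofs are in the Appendix.

### 5.1 Regret Analysis of SPOT

The first lemma is the guarantee of [2] with explicit constants.

**Lemma 1.** Let $b\ge\sqrt n$. With probability at least $1-e^{-\iota}$, a copy of CW($b$) satisfies the following for all $N\le2n$. If its first $N$ rounds carry total corruption at most $b$, then their regret is at most $Db$.

The second lemma shows that a difference in rewards measures a difference in regret.

**Lemma 2.** There is an event $\mathcal E$ of probability at least $1-T^{-4}$ on which the following hold.

1. In any interval of $L$ rounds, each user has at most $2\max\{L/u,8\iota\}$ visits. If $L\ge8u\iota$, each has at least $L/(2u)$.
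2. The conclusion of Lemma 1 holds for every copy of CW that is used.
3. Let $I,I'$ be disjoint windows of one user, of equal length, that together carry corruption at most $b$, where $b\ge\tau$. Then
$$\big|\,r(I')-r(I)-\big(\Delta(I)-\Delta(I')\big)\big|\le Db.$$

The main lemma bounds the damage that an attack can do before it ends the stage, however it is timed.

**Lemma 3.** Let $b=2^\sigma\tau\le n$ and let $0\le s<\sigma$ be integers. Call a visit in stage $s$ *exposed* if its user has $C_i\le b$ and is served at a level below $\sigma-s$. On $\mathcal E$, outside an event of probability $2\iota e^{-\iota}$, the exposed visits have total regret
$$O\big(\iota uDb+\iota\,2^{-s}\,dTb/\Gamma\big).$$

**Theorem 4 (Regret upper bound of SPOT).**

(a) For every $\mathcal B$ and every profile of allowances, $R(T)=O\big(\iota^{7/2}(\Lambda\tau+\Psi)\big)$.

(b) Suppose all $C_i\le\tau$. Suppose also that, with probability $1-O(1/T)$, the rounds served by $\mathcal B$ have regret at most $D\tau$ for each user and at most $R_{\mathcal B}$ in total. Then $R(T)\le R_{\mathcal B}+O(\iota^{5/2}\Gamma)$.

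**Corollary 5 (Unrelated users).** Let $\Gamma\ge d\sqrt{uT}$, and let $\mathcal B$ run a separate CW($\tau$) for each user. Then $R(T)=\tilde O(\Gamma+\Psi)$. In particular, for $\Gamma=d\sqrt{uT}$,
$$R(T)=\tilde O\big(d\sqrt{uT}+\sqrt{dCT}+(T/u)^{3/4}\sqrt C\big).\tag{2}$$

**Discussion and Comparison.** The first term of (2) is the usual rate for $u$ unrelated linear bandits. The second is needed even if $C$ is known. The third is the price of not knowing $C$. For $u=1$, it becomes linear at $C=\sqrt T$, which recovers the threshold of [2]. For $T\le d^2u^3$, it is dominated by the second term.

For example, take $u=\sqrt T$ and constant $d$. Running CW-OFUL separately for each user gives uncorrupted regret $\tilde O(T^{3/4})$, and suffers linear regret at $C=\tilde O(T^{3/4})$. SPOT has the same uncorrupted rate and has regret $\tilde O(T^{7/8})$ at that level. It stays sublinear for every $C\le T^{1-\epsilon}$.

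For the lower bounds, each $\mathcal A_t$ consists of $\lceil d\ln(2dT)\rceil$ independent uniform draws from $\{e_1,\dots,e_d\}$, and the noise is standard Gaussian. Every $\theta_i$ is one of
$$\theta^1=e_1/4,\qquad \theta^z=e_1/4+e_z/2\quad(2\le z\le d).$$
These instances satisfy the assumptions of [1], with cluster gap $1/2$. In the *clean instance*, all users have $\theta^1$ and there is no corruption.

**Theorem 6 (Regret lower bounds).** Let $1\le k\le u$ and $b>0$.

(a) Every algorithm, even one told $k$ and $b$, has regret $\Omega(\min\{nk,udb\})$ on some instance in which $k$ users have allowance $b$ and the rest are normal.

Now let $\Gamma\le T/4$, and consider any algorithm with regret at most $\Gamma/16$ on the clean instance.

(b) On some instance with at most two clusters, $k$ users who together spend at most $k\Gamma/(ud)$ cause regret $\Omega(nk)$.

(c) For every profile, some assignment of the allowances to users and some instance give $R(T)=\Omega(\Psi)$.

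(d) If the arms shown to each user do not depend on other users' rewards, then allowances $C_i=\Gamma/(ud)$ suffice to cause regret $\Omega(T)$.

Part (c) matches Corollary 5 profile by profile. When $\Gamma\ge n$, we have $\Lambda\le2ud$, so part (a) gives $\Omega(\Psi)$ even for an agent told the sorted profile. Taking $k=\lfloor\sqrt{udC/n}\rfloor$ and $b=C/k$ in (a) shows that $\sqrt{dCT}$ is necessary for $n/(ud)\le C\le T/d$.

Part (b) with $k=u$ is the old barrier: a transferable budget $\Gamma/d$ causes linear regret. Some restriction like Assumption 3 is therefore needed. Part (d) shows that the restriction does not help an agent that treats users in isolation.

We next combine SPOT with clustering and interpolate between the two budget models. As in [1], assume that the $\theta_i$ take at most $m$ values, pairwise at distance at least $\gamma\in(0,2]$. Assume also that arms are drawn independently from a law with $\mathbb E[xx^\top]\succeq\lambda_xI$. Say that the adversary has *$p$ purses* if the users are split into $p$ equal groups, unknown to the agent, each with its own fixed budget. These budgets sum to $C$.

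**Corollary 7 (Clustered users).** Let $2\le m\le u$ and $\Gamma=d\sqrt{mT}$. Let $T$ be large enough that $300\,ud\iota/(\gamma^2\lambda_x)\le\Gamma\le n/2$. There is an efficient $\mathcal B$ for which SPOT has uncorrupted regret $\tilde O(d\sqrt{mT})$. Simultaneously for all $p$ and all $\sqrt{mT}\le C\le p\sqrt{mT}$, it has
$$R(T)=\tilde O\bigg(T\sqrt{\frac{C}{p\sqrt{mT}}}\bigg).$$
Every algorithm with regret at most $\Gamma/16$ on the clean instance has worst-case regret at least a constant times $T\sqrt{C/(p\sqrt{mT})}$ in this range.

### 5.2 Theoretical Performance Guarantee for RGD

**Theorem 8.** Under Assumptions 1 and 2 alone, the following holds on $\mathcal E$. Every user flagged in a stage $s\ge1$ has spent more than $a_s$ in that stage. In particular, with probability at least $1-T^{-4}$, no normal user is ever reported.

Lemma 3 is the complementary guarantee. RGD need not find every corrupted user, but it fills the quota before the exposed visits lose more than $\tilde O(\Lambda b)$.

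## 6 Conclusion

The barrier for an unknown corruption level depends on the adversary's freedom to move budget between users. Without that freedom, detecting a few users protects the rest, and in a large population adaptation costs only logarithmic factors.

One regime remains open. When $\Gamma<d\sqrt{uT}$ and $\Psi<\Lambda\tau$, our lower bounds do not match the term $\Lambda\tau$ in Theorem 4(a). We have not optimized logarithmic factors, and we report no experiments.

## Appendix

### A Proof of Lemma 1

We use two facts from [13]. Let $y_l$ be predictable vectors of norm at most 1, let $\xi_l$ be conditionally 1-sub-Gaussian, and let $M_N=I+\sum_{l\le N}y_ly_l^\top$. With probability at least $1-e^{-\iota}$, for all $N\le T$,
$$\Big\|\sum_{l\le N}y_l\xi_l\Big\|^2_{M_N^{-1}}\le2\iota+\ln\det M_N\le3d\iota.\tag{3}$$
Deterministically,
$$\sum_{l\le N}\|y_l\|^2_{M_{l-1}^{-1}}\le2\ln\det M_N\le2d\iota.\tag{4}$$

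Take $y_l=\sqrt{w_l}x_l$ and $\xi_l=\sqrt{w_l}\eta_l$, and write $\omega_l=\|x_l\|_{M_{l-1}^{-1}}$. The weights satisfy $w_l\omega_l\le\sqrt d/b$. So, while the corruption is at most $b$,
$$\|\hat\theta_N-\theta\|_{M_N}\le1+\sqrt{3d\iota}+\sum_{l\le N}|c_l|w_l\omega_l\le1+\sqrt{3d\iota}+\sqrt d\le\beta.$$
By optimism, round $l$ has regret at most $2\beta\omega_l$.

Over rounds with $w_l=1$, Cauchy–Schwarz and (4) give $\sum\omega_l\le2\sqrt{nd\iota}$. In the other rounds $\omega_l=bw_l\omega_l^2/\sqrt d$, and these sum to at most $2\sqrt d\,\iota b$. The regret is therefore at most $12d\iota\sqrt n+12d\iota^{3/2}b\le Db$. ∎

### B Proof of Lemma 2

By Chernoff's bounds, each inequality in item 1 fails with probability at most $e^{-\iota}$ for a given user and interval. Item 1 implies that every user has at most $2n$ visits. Item 2 follows from Lemma 1, since at most $T$ copies are ever used.

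For item 3, let $v_i=\mathbb E_{\mathcal A\sim\mathcal D_i}\max_{x\in\mathcal A}x^\top\theta_i$. On a visit of user $i$,
$$r_t=v_i-\Delta_t+c_t+\zeta_t,\qquad \zeta_t=\max_{x\in\mathcal A_t}x^\top\theta_i-v_i+\eta_t.$$
Given the past and $i_t$, we have $\mathbb Ee^{\lambda\zeta_t}\le e^{\lambda^2}$ for all real $\lambda$. Fix a window of at most $2n$ visits, specified by its visit numbers. Then $|\sum_I\zeta_t|\le3\sqrt{n\iota}$ except with probability $2e^{-\iota}$.

In the difference of two windows of equal length, $v_i$ cancels. The remaining error is at most $b+6\sqrt{n\iota}\le Db$. A union bound gives total failure probability at most $5T^3e^{-\iota}\le T^{-4}$. ∎

### C Proof of Lemma 3

Set
$$j=\sigma-s,\qquad F=4Db,\qquad \pi=\frac{\nu_s2^{-j}}{8n},\qquad Q=2q_s+\lceil8\iota\rceil.$$
Note that $1\le j\le\lceil\log_2T\rceil$ and that level $j$ has tolerance $b$.

**Step 1: chunks.** A user's exposed visits form a prefix of its visits in the stage. Cut this prefix greedily into *chunks*, ending each chunk as soon as its regret reaches $F$. Each chunk has regret at most $2F$ and length at least $F/2$. Each user has an unfinished remainder with regret below $F$.

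A chunk has *scale* $h$, a power of two, if its length lies in $[h,2h)$. On $\mathcal E$ we have $F/4<h\le2n$. So there are at most $\iota$ scales, and $\sum_h1/h\le8/F$. Fix a scale $h$.

**Step 2: tickets.** A visit in stage $s$ is a *ticket* if its user has level below $j$ on arrival, and one of that user's previous $h$ visits ended a chunk of scale $h$. This is determined before $j_t$ is drawn.

The ends of a user's chunks of scale $h$ are at least $h$ visits apart. Each such chunk, except possibly the user's latest, is therefore followed by $h$ tickets of its own. Hence, at any time,
$$\#\{\text{completed chunks of scale }h\}\le u+\#\{\text{tickets}\}/h.\tag{5}$$

**Step 3: winners.** A ticket *wins* if $j_t=j$. A user wins at most once in the stage. The outcomes of successive tickets are independent Bernoulli($\pi$) variables, if we pad the sequence with fresh coins when tickets run out. Except with probability $e^{-Q/4}\le e^{-\iota}$, the first $\lceil2Q/\pi\rceil$ outcomes contain at least $Q$ wins.

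Next consider the visits in stage $s$ that the first $Q$ winners make after winning. On $\mathcal E$ there are at most $2nQ$ of them. Each draws $j_t>j$ with conditional probability at most $\pi\le1/(16n)$. Among the first $\lfloor2nQ\rfloor$ such visits, the number of these draws is dominated by a binomial variable with mean at most $Q/8$. It reaches $Q/2$ with probability at most $(e/4)^{Q/2}\le e^{-\iota}$.

Exclude both failure events. If $Q$ wins occur, at least $Q/2\ge q_s$ of the first $Q$ winners are never promoted again in the stage.

**Step 4: these winners are flagged quickly.** Take such a winner. Let $I$ run from the start of the chunk that produced the winning ticket to the visit just before the win. Then $|I|<3h$ and $\Delta(I)\ge F$.

Let $I'$ be the next $|I|$ visits, starting with the win, and suppose the stage lasts that long. These visits are served by a fresh CW($b$), and $C_i\le b$. So $\Delta(I')\le Db$, and Lemma 2 gives
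$$r(I')-r(I)\ge F-Db-Db>Db=D\,2^ja_s.$$
RGD makes exactly this comparison at the last visit of $I'$, so it flags the user.

**Step 5: counting.** Let $t^*$ be the round of the $Q$-th win, or the last round of the stage if there are fewer wins. At most $\lceil2Q/\pi\rceil\le3Q/\pi$ tickets occur by round $t^*$.

The stage cannot continue past round $t^*+6hu$. If it did, item 1 of Lemma 2 would give every user at least $3h$ further visits by that round, since $6h\ge8\iota$. Step 4 would then have filled the quota.

In those at most $6hu$ rounds, each user has at most $12h$ visits, and so ends at most 12 chunks of scale $h$. With (5), the stage has at most $13u+3Q/(\pi h)$ chunks of scale $h$. Summing over scales, the exposed regret is at most
$$uF+2F\sum_h\Big(13u+\frac{3Q}{\pi h}\Big)\le27\iota uF+\frac{48Q}{\pi}.$$

Finally, $1/\pi=8nb/(\nu_sa_s)\le8\cdot2^{-s}dTb/\Gamma$. Since $q_0=1$, and $q_s\le1+uda_s/n$ with $\nu_s=1$ for $s\ge1$, we get
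$$Q/\pi=O\big(udb+\iota2^{-s}dTb/\Gamma\big).$$
A union bound over the scales completes the proof. ∎

### D Proofs of Theorem 4 and Corollary 5

**Cost of promotions.** In one round of stage $s$, the expected tolerance of a newly promoted learner is at most
$$\sum_{j=1}^{\lceil\log_2T\rceil}\frac{\nu_s2^{-j}}{8n}\,2^ja_s\le\frac{\iota\nu_sa_s}{8n}.$$
Summing over at most $T$ rounds,
$$\mathbb E[\text{total tolerance of promotions in stage }s]\le\iota\nu_sua_s/8.\tag{6}$$

**Part (a).** Let $k(b)=\#\{i:C_i>b\}$. We first show that, for every $b\ge\tau$,
$$R(T)=O\big(\iota^{7/2}(\Lambda b+nk(b))\big).\tag{7}$$
Increasing $b$ by a factor of at most two, we may assume $b=2^\sigma\tau$ with $\sigma\ge1$. If $b>n$, then $\Lambda b\ge T$ and (7) is trivial. Otherwise $\sigma\le\iota$, and the failure events of Lemmas 2 and 3 contribute $O(1)$. We split the visits into three classes.

*Visits of users with $C_i>b$.* These cost at most $2nk(b)$ in expectation.

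*Exposed visits in stages $s<\sigma$.* By Lemma 3, these cost $O(\iota^2uDb+\iota\,dTb/\Gamma)$.

*All other visits.* Each is served by some CW($b'$) with $b'\ge b\ge C_i$, and each such copy costs at most $Db'$ on $\mathcal E$. If a stage $s>\sigma$ is reached, then Theorem 8, whose proof uses only Lemma 2, gives
$$k(b)\ge q_{s-1}\ge uda_s/(2n).$$
So on $\mathcal E$, every stage reached has $a_s\le\bar a:=\max\{b,\,2nk(b)/(ud)\}$, a deterministic quantity. By (6), the copies created in stage $s$, including the $u$ initial ones, have expected total tolerance at most $\iota ua_s$. This class therefore costs at most
$$2\iota uD\bar a=O\big(\iota^{5/2}(udb+nk(b))\big).$$
This proves (7).

Now take $b=\max\{\tau,\Psi/\Lambda\}$ and $k=k(b)$. If $k\ge1$, then $C_{(k)}>\tau$ and $\Lambda C_{(k)}>\Psi$. The definition of $\Psi$ then forces $nk\le\Psi$. Hence $\Lambda b+nk(b)\le\Lambda\tau+2\Psi$.

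**Part (b).** On $\mathcal E$ and the assumed event, level 0 costs each user at most $D\tau=Da_0$. The argument of Appendix G then applies to stage 0, so nobody is flagged and this stage never ends. By (6), promotions cost at most $D\iota\nu_0u\tau/8=O(\iota^{5/2}\Gamma)$ in expectation.

**Corollary 5.** Here $\tau=\Gamma/(ud)$, so $\Lambda\tau=\Gamma+n$. If all $C_i\le\tau$, apply (b) with $R_{\mathcal B}=uD\tau=\tilde O(\Gamma)$. Otherwise $\Psi\ge\min\{n,\Lambda\tau\}=n$, and (a) gives $\tilde O(\Gamma+\Psi)$. For $\Gamma=d\sqrt{uT}$ we have $\Lambda=ud+\sqrt n$, so (1) yields (2). ∎

### E Proof of Theorem 6

**Reduction to full arm sets.** With probability at least $1/2$, every $\mathcal A_t$ contains all $d$ arms. We condition on this event. Since regret is nonnegative, conditioning at most doubles the regret on any instance. It therefore suffices to treat full arm sets, with clean regret at most $\Gamma/8$ in (b)–(d). With probability at least $3/4$, every user has at least $n/2$ visits.

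**Masking.** A user with $\theta^1$ loses $1/4$ on each pull of an arm other than $e_1$. A user with $\theta^z$ loses at least $1/4$ on each pull of an arm other than $e_z$. To *mask* a pull of $e_z$ by such a user, set $c_t=-1/2$. The reward then equals the one that $\theta^1$ would give.

We couple runs by using the same arrivals, arm sets, noise and coins. A budget $P$ masks the first $\lfloor2P\rfloor$ pulls. If the corresponding run with $\theta^1$ makes at most $2P$ of these pulls, the two runs coincide.

**Part (a).** Replacing $b$ by $\min\{b,n/8\}$ changes the claimed bound by at most a constant factor, so assume $b\le n/8$. Form $k$ disjoint teams of size $g=\lfloor u/k\rfloor$, and treat them independently. With probability $1/2$, all members of a team have $\theta^1$. Otherwise, one uniform member has $\theta^z$ for a uniform $z\ge2$, and masks with budget $b$.

Fix a team and condition on the choices for the other teams. In the run where this team is left alone, let $Z$ be the expected number of its pulls outside $e_1$.

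- If $Z\ge g(d-1)b$, the team's average regret is at least $g(d-1)b/8$.
- Otherwise, by Markov's inequality, the random user–arm pair is pulled at most $2b$ times with probability at least $1/2$. So with probability at least $1/4$, the runs coincide and that user loses at least $(n/2-2b)/4\ge n/16$. The team's average regret is then at least $n/128$.

Summing over teams gives average regret at least $\min\{udb/32,\,nk/128\}$. Some fixed instance attains this bound.

**Part (b).** Let $N_{iz}$ count the pulls of $e_z$ by user $i$ in the clean run. The clean regret bound gives $\sum_i\sum_{z\ge2}\mathbb EN_{iz}\le\Gamma/2$. So a uniform pair $(i,z)$ has
$$\mathbb EN_{iz}\le\frac{\Gamma}{2u(d-1)}\le\frac{\Gamma}{ud}\le\frac n8.\tag{8}$$

Choose a uniform set $S$ of $k$ users and one uniform $z\ge2$. Give these users $\theta^z$, and mask with a joint budget $P=k\Gamma/(ud)$. By (8) and Markov's inequality, $\sum_{i\in S}N_{iz}\le2P$ with probability at least $1/2$. Hence, with probability at least $1/4$, the regret is at least $(kn/2-2P)/4\ge kn/16$. Fix $S$ and $z$ attaining the average.

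**Part (c).** Assume $\Psi>0$. Let $k$ attain the maximum in its definition, and let $b=C_{(k)}>\Gamma/(ud)$. Part (a) gives $\Omega(\min\{nk,udb\})$.

Apply (b) with $k'=\min\{k,\lfloor udb/\Gamma\rfloor\}\ge1$ users. Each spends at most $k'\Gamma/(ud)\le b$, and the regret is $\Omega(\min\{nk,dTb/\Gamma\})$.

In both cases, assign the largest allowances to the attacking users and leave the others unspent. The larger of the two bounds is $\Omega(\min\{nk,\Lambda b\})=\Omega(\Psi)$.

**Part (d).** Give all users $\theta^z$ for one uniform $z\ge2$, and let each mask with its own budget $b=\Gamma/(ud)$. User $i$'s run coincides with its clean run whenever $N_{iz}\le2b$, whatever happens to the other users. By (8), a uniform user loses at least $n/16$ with probability at least $1/4$. The average regret is at least $T/64$. ∎

### F Proof of Corollary 7

**The default algorithm.** We explore uniformly before clustering, following [6]. For each user, $\mathcal B$ plays a uniformly random arm on the first $n_0=\lfloor\Gamma/u\rfloor$ visits. Let $M=I+\sum xx^\top$ over these visits. Form the ball of radius $\beta/\sqrt{\lambda_{\min}(M)}$ around the user's ridge estimate.

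The user joins the first group whose founder's ball meets its own, or else founds a new group. Each group runs one copy of the base learner with all weights equal to one.

**Uncorrupted regret.** The matrix Chernoff bound [14] gives $\lambda_{\min}(M)\ge n_0\lambda_x/2$, except with probability $de^{-n_0\lambda_x/8}\le e^{-\iota}$. By (3), the ball contains $\theta_i$ except with probability $e^{-\iota}$. Since $n_0>288d\iota/(\gamma^2\lambda_x)$, all radii are below $\gamma/4$. Two balls therefore meet exactly when their users belong to the same cluster.

Promotions only withdraw rounds from a group, so (3) and (4) still apply to it. A group served for $N$ rounds has regret at most $2\beta\sqrt{2d\iota N}$. By Cauchy–Schwarz over at most $m$ groups,
$$R_{\mathcal B}\le2\Gamma+9d\iota\sqrt{mT}.$$

A group's Gram matrix dominates the one built from any single member's rounds in that group. Applying (4) to the latter bounds each user's regret by $2n_0+12d\iota\sqrt n\le D\tau$. Theorem 4(b) now gives $\tilde O(d\sqrt{mT})$.

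**Upper bound under corruption.** Let $C_i$ be the whole purse of user $i$'s group, so that $\sum_iC_i=uC/p$. Here $\tau=\sqrt n$. Since $\Gamma\le n$, we also have $\Lambda\le2\sqrt{T/m}\le2C$. Theorem 4(a) and (1) give
$$R(T)=\tilde O\big(\Lambda\sqrt n+\sqrt{T\Lambda C/p}\big)=\tilde O\big(\sqrt{T\Lambda C/p}\big)=\tilde O\bigg(T\sqrt{\frac{C}{p\sqrt{mT}}}\bigg).$$

**Lower bound.** Let $\kappa=\big\lfloor(pC/\sqrt{mT})^{1/2}\big\rfloor\in[1,p]$, and apply Theorem 6(b) with $k=\kappa u/p$. The attack spends at most $\kappa\sqrt{mT}/p$ in total. Split its users into $\kappa$ groups, and give each group a purse of that size. These purses sum to $\kappa^2\sqrt{mT}/p\le C$. The regret is $\Omega(nk)=\Omega(T\kappa/p)$, as claimed. ∎
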